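\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tri}{\mathsf{Tri}}
\newcommand{\PL}{\mathsf{PL}}
\newcommand{\rd}{\mathsf{rd}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\sign}{\operatorname{sign}}
\renewcommand{\Re}{\operatorname{Re}}

\title{\textbf{The Price of Secure Aggregation\\ up to a Constant Number of Bits per Coordinate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
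We study the communication needed to estimate the mean of $n$ vectors in the $d$-dimensional unit ball with secure aggregation (SecAgg). The server sees only a sum of messages in a finite group, and this sum must satisfy $\frac12\eps^2$-concentrated differential privacy. Chen, Choquette-Choo, Kairouz and Suresh showed that reaching the accuracy of a trusted server costs $\tilde\Theta(\min(n^2\eps^2,d))$ bits per client. We close the logarithmic gap in their result. For $n\eps\ge1$, the optimal cost of an unbiased scheme is $\Theta(d\log(1+n^2\eps^2/d))$, even if its error must be within a fixed factor $1+\eta$ of that of the Gaussian mechanism. When $d\ge n^2\eps^2$, a simple scheme with modulus $3$ attains the optimal order for any number of clients.

When $d\le n^2\eps^2$, we determine the cost up to an additive $O(d)$. At mean squared error $\xi\le1$ it is
$\frac d2\log_2\frac1\xi+\frac d2\log_2\min(n,\frac1\xi)\pm O(d)$.
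The first term is the known cost of describing the mean. The second comes from a new lower bound that uses the additive structure of SecAgg.
\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model by repeatedly averaging updates computed by its clients \cite{fedavg}. The updates can reveal the clients' data, so FL is often run with distributed differential privacy (DP). Each client randomizes its update and encodes it in a finite group, and a secure aggregation (SecAgg) protocol \cite{secagg} reveals only the sum of the messages. The aim is to obtain the accuracy of central DP without showing the server any individual update.

Every client must transmit a whole masked group element, so the size of the group determines the upload cost. Chen, Choquette-Choo, Kairouz and Suresh \cite{ccks} asked how small the group can be if the mean squared error (MSE) is to have the central order $d/(n^2\eps^2)$. For $d\ge n^2\eps^2$, their main theorem gives a scheme with $O(n^2\eps^2\log n)$ bits, and they prove that unbiased schemes need $\Omega(n^2\eps^2)$ bits.

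Two questions remain. First, is the factor $\log n$ necessary? It is natural to expect so, since a sum of $n$ integers takes about $\log n$ bits to store. Second, the lower bounds of \cite{ccks} also apply to a single party who knows the mean and compresses it. Does it cost more to produce the description by adding up separately computed messages?

In this paper we answer both questions. The factor $\log n$ is unnecessary: an exactly unbiased scheme over $\Z_3^{\lceil n^2\eps^2\rceil}$ attains the central order of error (Theorem~\ref{thm:ternary}). A second unbiased scheme covers small dimensions as well, and its MSE comes within any fixed factor $1+\eta$ of the Gaussian mechanism (Theorem~\ref{thm:upper}).

Addition does have a price. We prove a lower bound that matches the second scheme up to $O(1)$ bits per coordinate (Theorem~\ref{thm:lower}). It holds for every finite abelian group, allows shared randomness and bias, and does not use privacy. For $n\eps^2\le d\le n^2\eps^2$, its leading term is twice that of the earlier bound. Table~\ref{tab} summarizes the results.

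\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
Regime & Upper bound \cite{ccks,ddg,pbm} & Lower bound \cite{ccks} & This paper\\
\midrule
$n^2\eps^2\le d$ & $O(n^2\eps^2\log n)$ & $\Omega(n^2\eps^2)$ & $\Theta(n^2\eps^2)$\\
$n\eps^2\le d\le n^2\eps^2$ & $O(d\log n)$ & $\frac d2\log\frac{n^2\eps^2}{d}-O(d)$ & $d\log\frac{n^2\eps^2}{d}\pm O(d)$\\
$d\le n\eps^2$ & $O\big(d\log\frac{2n^3\eps^2}{d}\big)$ & $\frac d2\log\frac{n^2\eps^2}{d}-O(d)$ & $\frac d2\log\frac{n^3\eps^2}{d}\pm O(d)$\\
\bottomrule
\end{tabular}
\caption{Bits per client at the central error, for $n\eps\ge1$. The lower bounds in the first row are for unbiased schemes. All our schemes are unbiased.}
\label{tab}
\end{table}

\paragraph{Organization}
Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:prelim} collects our tools, and Section~\ref{sec:form} defines the model. Section~\ref{sec:main} states the schemes and the lower bounds, and Section~\ref{sec:conc} lists open questions. The proofs are in the appendices.

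\section{Related Work}\label{sec:related}

\paragraph{SecAgg and distributed DP}
The closest work is \cite{ccks}, which combines a sparse random projection with the distributed discrete Gaussian (DDG) mechanism \cite{ddg}. Other mechanisms for SecAgg use binomial \cite{cpsgd} or Skellam \cite{skellam} noise, and rounded Gaussian noise is studied in \cite{rounding}. The Poisson binomial mechanism \cite{pbm} is exactly unbiased, with a modulus of at least $n$. The Skellam mixture mechanism \cite{smm} analyzes randomized rounding together with the noise, but its privacy bound adds the rounding variance to the squared sensitivity. That term would dominate on the coarse grids we use, and Lemma~\ref{lem:noise} avoids it. Splitting Poisson or discrete Laplace noise among clients is standard \cite{balle,ghazi}.

\paragraph{Compression and privacy amplification}
Sampling coordinates amplifies privacy when the server is trusted \cite{csgm,l2csgm}. Our schemes rely on the same effect, with SecAgg hiding which clients contributed. We also borrow the estimator based on signs of Gaussian projections from one-bit compressed sensing \cite{pv}, and the normalized random projection from \cite{projunit}. Recovering a sum from linear hashes is due to K\"orner and Marton \cite{km}; see \cite{kp} for a lattice version.

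\paragraph{Lower bounds for distributed sums}
The bounds for SecAgg in \cite{ccks,freq} measure the information needed to describe the aggregate. Stronger effects are known in neighboring models. Braverman, Garg and Woodruff \cite{bgw} show that computing the majority of a stream of $n$ fair coins with high constant probability takes $\Omega(\log n)$ bits of memory. Yang, Grover and Kar \cite{ygk} show that distortion accumulates when independent Gaussian vectors are summed along a tree, which costs about $\frac12\log n$ extra bits per coordinate on an average link as the distortion vanishes. Like these works, we divide the total error among parts of the input. Their inputs are independent with a known law, which is uninformative at MSE above $1/n$. We use strongly dependent inputs together with cancellation in the group, and obtain a bound that is tight to $O(d)$ for all $n$, $d$ and $\xi\le1$.

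\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the logarithm to base $2$, $\|\cdot\|$ for the Euclidean norm, and $\B_d$ for the unit ball of $\mathbb R^d$. The letter $C$ denotes a universal constant that may change between occurrences.

\subsection{Differential privacy}

Two datasets in $\B_d^n$ are \emph{neighbors} if one is obtained from the other by replacing one client's vector with zero.

\begin{definition}[Concentrated DP \cite{bs}]
A mechanism is $\frac12\eps^2$-CDP if its output laws $P,Q$ on any two neighbors satisfy
\[
D_\alpha(P\|Q):=\frac1{\alpha-1}\ln\E_Q\big[(P/Q)^\alpha\big]\le\frac{\alpha\eps^2}2\qquad\text{for all }\alpha>1.
\]
\end{definition}

This is the R\'enyi guarantee in the main theorem of \cite{ccks}. By group privacy, allowing arbitrary replacements at most doubles $\eps$. We use that $D_\alpha$ is additive over product laws and does not increase under post-processing. We also use the following fact \cite[Proposition 3.3]{bs}:
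\begin{equation}\label{eq:pure}
|\ln(P/Q)|\le\eps_0\text{ everywhere}\quad\Longrightarrow\quad D_\alpha(P\|Q)\le\alpha\eps_0^2/2\text{ for all }\alpha>1 .
\end{equation}

\subsection{Ternary random variables}

Let $\omega=e^{2\pi\mathrm i/3}$, and let $\Delta\subset\mathbb C$ be the triangle with vertices $1,\omega,\omega^2$. It contains the disc $|w|\le\frac12$ and lies in the disc $|w|\le1$. For $w\in\Delta$, let $\Tri(w)$ be the unique law on $\Z_3$ with $\E[\omega^Q]=w$, namely
\begin{equation}\label{eq:tri}
\Pr(Q=k)=\tfrac13\big(1+2\Re(w\omega^{-k})\big).
\end{equation}
This law is affine in $w$, and $\Tri(0)$ is uniform. A sum of independent variables with laws $\Tri(w_i)$ has law $\Tri(\prod_iw_i)$.

\subsection{Randomized rounding and Poisson--Laplace noise}

For real $t$, let $\rd(t)\in\{\lfloor t\rfloor,\lfloor t\rfloor+1\}$ be the random integer with mean $t$. Its variance is at most $\min(1,|t|)$. Vectors are rounded independently in each coordinate.

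For $\lambda>0$ and $0<L\le1$, let $\PL(\lambda,L)$ be the law of $X+X'$, where $X$ is Poisson with mean $\lambda$, and $X'$ is independent of $X$ with $\Pr(X'=k)\propto(1+L)^{-|k|}$ on $\Z$. This law has mean $\lambda$ and variance $\lambda+2(1+L)/L^2\le\lambda+4/L^2$. It is the law of a sum of $n$ i.i.d.\ integer \emph{shares}. Each share is a Poisson variable of mean $\lambda/n$ plus the difference of two negative binomial variables of shape $1/n$.

The next lemma shows that rounding followed by this noise has almost the privacy of Gaussian noise of variance $\lambda$. The bound is quadratic in the shift even when the shift is much smaller than a grid step.

\begin{lemma}\label{lem:noise}
Let $P_t$ be the law of $\rd(t)+N$, where $N\sim\PL(\lambda,L)$ is independent of the rounding. For all real $t,t'$ and all $\alpha>1$,
\[
D_\alpha(P_t\|P_{t'})\le e^{6L}\,\frac{\alpha(t-t')^2}{2\lambda}.
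\]
\end{lemma}

\section{Problem Formulation}\label{sec:form}

We use the model of distributed mean estimation (DME) from \cite{ccks}, with the norm bound scaled to one. Client $i\in[n]$ holds $x_i\in\B_d$, and the server wants $\mu=\frac1n\sum_ix_i$.

A \emph{scheme} consists of a finite abelian group $\mathcal Z$, encoders $\mathcal A_i$ and a decoder $\hat\mu$. It may use shared randomness $R$ and private randomness $U_1,\dots,U_n$, all independent of each other and of the data. Client $i$ computes $Z_i=\mathcal A_i(x_i,R,U_i)\in\mathcal Z$. The server sees $R$ and $Z=\sum_iZ_i$, and outputs $\hat\mu(R,Z)\in\mathbb R^d$.

The \emph{cost} is $b=\log|\mathcal Z|$. As in \cite{ccks}, it excludes the shared randomness and the cryptographic setup. The \emph{MSE} is the supremum of $\E\|\hat\mu-\mu\|^2$ over all datasets. A scheme is \emph{unbiased} if $\E\hat\mu=\mu$ for every dataset. We call it $\frac12\eps^2$-CDP if $Z$ has this property conditionally on every value of $R$.

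\section{Optimal Communication for DME with SecAgg}\label{sec:main}

\paragraph{The benchmark}
The Gaussian mechanism calibrated to $\frac12\eps^2$-CDP adds noise $N(0,(n\eps)^{-2}I_d)$ to $\mu$. Its MSE, and the function that will describe the optimal cost, are
\[
\xi_0=\frac d{n^2\eps^2},\qquad\qquad\rho(\xi)=\min\Big(\frac1\xi,\sqrt{\frac n\xi}\Big).
\]
One can think of $\rho(\xi)$ as the modulus per coordinate needed for MSE $\xi\le1$.

\paragraph{A scheme with modulus three}
If each client sends a nonzero symbol with probability about $1/n$, then only a constant number of symbols are added in a typical coordinate. The sum still wraps around, so its law depends nonlinearly on the data. Algorithm~\ref{alg:ternary} removes the nonlinear terms with a shared random phase $\zeta_j$. The Fourier coefficient of the sum is a polynomial in $\zeta_j$ whose linear coefficient is proportional to the clients' average. Multiplying by $\bar\zeta_j$ and averaging over the phase extracts this coefficient exactly.

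\begin{algorithm}[h]
\caption{Private DME modulo $3$}\label{alg:ternary}
\begin{algorithmic}
\STATE \textbf{Parameters:} $m=\lceil n^2\eps^2\rceil$, $\tau=3n\eps/(16\sqrt m)$, and $c_n=(1-1/n)^{n-1}$ with $c_1=1$
\STATE \textbf{Shared randomness:} independent $u_j\sim N(0,I_d)$ and $\zeta_j$ uniform on the unit circle, $j\in[m]$
\FOR{$i\in[n]$ and $j\in[m]$}
\STATE Client $i$ sets $y_{ij}=\|x_i\|\sign\langle u_j,x_i\rangle$ and $w_{ij}=1-\frac1n+\frac\tau n\zeta_jy_{ij}$
\STATE Client $i$ independently draws $Q_{ij}\sim\Tri(w_{ij})$
\ENDFOR
\STATE SecAgg reveals $Q_j=\sum_iQ_{ij}\in\Z_3$ for $j\in[m]$
\STATE \textbf{Return:} $\hat\mu=\frac{\sqrt{\pi/2}}{mc_n\tau}\sum_{j}\Re(\bar\zeta_j\omega^{Q_j})\,u_j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ternary}
For all $n,d\ge1$ and $\eps>0$, Algorithm~\ref{alg:ternary}
\begin{itemize}
\item is unbiased and $\frac12\eps^2$-CDP;
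\item has MSE at most $331\,d/(n^2\eps^2)$;
\item costs $\lceil n^2\eps^2\rceil\log3$ bits per client.
\end{itemize}
\end{theorem}

Each party performs $O(md)$ arithmetic operations. Compared with \cite[Theorem 5.2]{ccks}, the scheme saves a factor $\log n$ and has no clipping bias.

\paragraph{Matching the Gaussian mechanism}
Our second scheme rounds to a grid, adds Poisson--Laplace noise and applies a linear hash. It has two free parameters: a resolution $K\ge1$ and a slack $L\in(0,\frac12]$. Set
\begin{equation}\label{eq:params}
\begin{gathered}
\gamma=\frac{K\sqrt d}n,\qquad\lambda=e^{7L}K^2\xi_0=\frac{e^{7L}\gamma^2}{\eps^2},\qquad\kappa=\frac L{24\sqrt{d(1+\lambda)}},\\
r=\Big\lceil\frac{16}L\Big(\ln\frac{32}{L\kappa}+d(\lambda+3K+\ln64)\Big)\Big\rceil .
\end{gathered}
\end{equation}
Let $p$ be the least prime for which some homomorphism $h:\Z^d\to\Z_p$ is injective on $\{t\in\Z^d:\|t\|_1\le r\}$, and fix such an $h$. Let $\dec(z)$ be the preimage of $z$ in this ball, or $0$ if there is none. The decoding error
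\[
g(t)=t-\dec(h(t))
\]
vanishes on the ball.

The integer sum $T$ of the noisy vectors occasionally leaves the ball, which creates a bias $\E g(T)$. We cancel it with one extra ternary symbol, again by extracting coefficients. Write $y^+,y^-\in\Z_{\ge0}^d$ for the positive and negative parts of $y\in\Z^d$. For $\zeta\in\mathbb C^{2d}$ with all $|\zeta_j|=2$, define, in multi-index notation,
\[
F_x(\zeta)=\E_{Y\sim\rd(\gamma x)}\big[\zeta^{(Y^+,Y^-)}\big],\qquad
\Gamma(\zeta)=\sum_{a,a'\in\Z_{\ge0}^d}\E[g(a-a'+N)]\,\zeta^{-(a,a')}\in\mathbb C^d,
\]
where $N$ has i.i.d.\ $\PL(\lambda,L)$ coordinates.

\begin{algorithm}[h]
\caption{Private DME with hashing and bias correction}\label{alg:hash}
\begin{algorithmic}
\STATE \textbf{Parameters:} $K$, $L$ and the quantities in \eqref{eq:params}
\STATE \textbf{Shared randomness:} $\zeta_1,\dots,\zeta_{2d}$, independent and uniform on the circle of radius $2$
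\FOR{$i\in[n]$}
\STATE Client $i$ draws $Y_i\sim\rd(\gamma x_i)$ and an independent vector $N_i$ of i.i.d.\ shares of $\PL(\lambda,L)$
\STATE Client $i$ independently draws $Q_i\sim\Tri\big(\kappa^{1/n}e^{-3Kd/n}F_{x_i}(\zeta)\big)$
\STATE Client $i$ submits $Z_i=(h(Y_i+N_i),Q_i)\in\Z_p\times\Z_3$
\ENDFOR
\STATE SecAgg reveals $(h(T),Q)$, where $T=\sum_i(Y_i+N_i)$ and $Q=\sum_iQ_i$
\STATE The server computes $\hat\beta=\kappa^{-1}e^{3Kd}\Re(\omega^Q\Gamma(\zeta))$
\STATE \textbf{Return:} $\hat\mu=\big(\dec(h(T))+\hat\beta-\lambda\mathbf1\big)/(n\gamma)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:hash}
Algorithm~\ref{alg:hash} is well defined, unbiased and $\frac12\eps^2$-CDP. It satisfies
\[
\mathrm{MSE}\le e^{8L}\xi_0+\frac8{L^2K^2}+2\min\Big(\frac1K,\frac n{K^2}\Big),\qquad
b\le d\log\frac{CK(1+K\xi_0)}{L^2}.
\]
\end{lemma}

The minimum in the MSE bound comes from rounding, and it equals $\xi$ when $K=\rho(\xi)$. We choose $K$ of this order if $\xi\le1$. For larger $\xi$ we first project to a lower dimension.

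\begin{theorem}[upper bounds]\label{thm:upper}
Let $n\eps\ge1$, $0<\eta\le1$ and $\xi\ge(1+\eta)\xi_0$. There is an unbiased $\frac12\eps^2$-CDP scheme with MSE at most $\xi$ and cost
\[
b\le\begin{cases}
d\log\rho(\xi)+Cd\log(2/\eta)&\text{if }\xi\le1,\\[2pt]
C\eta^{-1}\log(2/\eta)\,\lceil d/\xi\rceil&\text{if }\xi\ge1.
\end{cases}
\]
\end{theorem}

\paragraph{Lower bounds from additivity}
We first show that an accurate scheme for $n$ clients contains an accurate scheme for every smaller cohort. Given any scheme, let $\pi$ be an independent uniform permutation of $[n]$, and put
\[
W=(R,U_1,\dots,U_n,\pi),\qquad f_i(x)=\mathcal A_{\pi(i)}(x,R,U_{\pi(i)}).
\]
Given $W$, each $f_i$ is a deterministic map from $\B_d$ to $\mathcal Z$.

\begin{lemma}\label{lem:cohort}
Suppose the scheme has MSE at most $\xi$. Let $k\le n$, and let $(X_1,\dots,X_k)\in\B_d^k$ have any joint law, independent of $W$. There is a function $\Psi$ such that
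\[
\E\Big\|\Psi\Big(W,\sum_{i\le k}f_i(X_i)\Big)-\sum_{i\le k}X_i\Big\|^2\le2kn\xi .
\]
\end{lemma}

The error in the sum of $k$ inputs is therefore $O(\sqrt{kn\xi})$, whereas $k/2$ clients who share a unit vector move the sum by $k/2$. Once $k\gg n\xi$, the partial aggregate reveals almost all the signs of that vector. Because addition in a group is invertible, these signs increase the entropy of the aggregate by almost $d$ bits. This happens at each doubling of the cohort, and the losses form a geometric series.

\begin{theorem}[lower bounds]\label{thm:lower}
For all $n,d\ge1$ and $\xi>0$, every scheme with MSE at most $\xi$, private or not, satisfies
\begin{equation}\label{eq:lb}
b\ge d\log\rho(\xi)-22d .
\end{equation}
If the scheme is unbiased, then also
\begin{equation}\label{eq:lbu}
b\ge\frac d{2(1+\xi)} .
\end{equation}
\end{theorem}

The new bound is \eqref{eq:lb}. Up to a constant factor, \eqref{eq:lbu} is the unbiased bound of \cite[Theorem 5.3]{ccks}; we include a short proof that allows shared randomness. Taking $\xi=(1+\eta)\xi_0$ in Theorems~\ref{thm:upper} and~\ref{thm:lower} gives our main result.

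\begin{corollary}\label{cor}
Fix $\eta\in(0,1]$ and let $n\eps\ge1$. The least cost $b^*$ of an unbiased $\frac12\eps^2$-CDP scheme with MSE at most $(1+\eta)d/(n^2\eps^2)$ is
\[
b^*=\begin{cases}
\Theta(n^2\eps^2)&\text{if }n^2\eps^2\le d,\\[2pt]
d\log(n^2\eps^2/d)\pm O(d)&\text{if }n\eps^2\le d\le n^2\eps^2,\\[2pt]
\frac d2\log(n^3\eps^2/d)\pm O(d)&\text{if }d\le n\eps^2 .
\end{cases}
\]
In all cases $b^*=\Theta(d\log(1+n^2\eps^2/d))$. The implied constants depend only on $\eta$. The last two lines of the display also hold if biased schemes are allowed.
\end{corollary}

For $\xi\le1$, a single party who knows $\mu$ can describe it with $\frac d2\log(1/\xi)+O(d)$ bits by covering the ball. The additional price of aggregation is thus $\frac d2\log\min(n,1/\xi)\pm O(d)$ bits.

The corollary also explains the modulus of DDG, which is $n+\sqrt{n^3\eps^2/d}+\sqrt d/\eps$ up to logarithmic factors \cite{ddg}. The middle term is necessary whenever it exceeds $n$, and the other two terms can be avoided.

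\begin{remark}
We have not optimized the constants, and we make no claim of a gain at practical parameter values. Algorithm~\ref{alg:hash} establishes achievability only: we do not give efficient procedures for constructing $h$ or for evaluating $\dec$ and $\Gamma$.
\end{remark}

\section{Conclusion}\label{sec:conc}

We have determined the communication cost of unbiased private DME with SecAgg up to a constant factor in high dimension, and up to $O(1)$ bits per coordinate otherwise. In high dimension the modulus need not grow with the number of clients. At high accuracy, aggregation costs up to twice as much as describing the mean. It remains open to find the constant in the $O(d)$ term and the optimal dependence on $\eta$, and to attain Theorem~\ref{thm:upper} with an efficient decoder.

\appendix

\section{Proof of Theorem~\ref{thm:ternary}}

The group is $\Z_3^m$, which gives the cost. Since $\tau\le3/16$, the identity
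\begin{equation}\label{eq:mix}
w_{ij}=\Big(1-\frac1n\Big)\cdot1+\frac1{2n}\cdot(2\tau\zeta_jy_{ij})+\frac1{2n}\cdot0
\end{equation}
writes $w_{ij}$ as a convex combination of points of $\Delta$. Given $R$, the $Q_j$ are independent with laws $\Tri(\prod_iw_{ij})$.

\paragraph{Privacy analysis}
Fix $R$. By \eqref{eq:mix}, we may generate each $Q_{ij}$ so that it is a fresh uniform symbol with probability $1/(2n)$. If this happens for some client, the sum is uniform. Hence, for every dataset and every $k$,
\[
\Pr(Q_j=k\mid R)\ge\tfrac13\big(1-(1-\tfrac1{2n})^n\big)\ge\tfrac13(1-e^{-1/2})>\tfrac18 .
\]
Replacing one input by zero changes $\prod_iw_{ij}$ by at most $\tau/n$. By \eqref{eq:tri}, each probability changes by at most $2\tau/(3n)$, so its logarithm changes by at most $16\tau/(3n)=\eps/\sqrt m$. Applying \eqref{eq:pure} and summing over $j$ gives $D_\alpha\le\alpha\eps^2/2$.

\paragraph{Accuracy analysis}
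The product $\prod_iw_{ij}$ is a polynomial in $\zeta_j$ with linear coefficient $c_n\tau\cdot\frac1n\sum_iy_{ij}$. Since $\E[\bar\zeta_j\zeta_j^k]=\mathbf 1\{k=1\}$,
\[
\E\big[\bar\zeta_j\omega^{Q_j}\mid u_j\big]=c_n\tau\cdot\frac1n\sum_iy_{ij}.
\]
Splitting $u_j$ into its components parallel and orthogonal to $x_i$ gives $\E[y_{ij}u_j]=\sqrt{2/\pi}\,x_i$. Thus $\hat\mu$ is the average of $m$ i.i.d.\ vectors with mean $\mu$. As $c_n\ge1/e$, each has second moment at most $\pi e^2d/(2\tau^2)$. The MSE is therefore at most
\[
\frac{\pi e^2d}{2m\tau^2}=\frac{128\pi e^2}9\cdot\frac d{n^2\eps^2}\le331\,\xi_0 .
\]
\hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}

Take $L=\eta/100$. Then $e^{9L}\le1+\eta/10$, and so
\begin{equation}\label{eq:slack}
e^{9L}\xi_0+L\xi\le\Big(\frac{1+\eta/10}{1+\eta}+\frac\eta{100}\Big)\xi\le\xi .
\end{equation}

\paragraph{The case $\xi\le1$}
Apply Lemma~\ref{lem:hash} with $K=\rho(\xi)/L^2$. Since $\rho(\xi)^2\ge1/\xi$, we have $1/(L^2K^2)\le L^2\xi$. The definition of $\rho$ gives $\min(1/K,n/K^2)\le L^2\xi$. The MSE is thus at most $e^{8L}\xi_0+10L^2\xi$, which is at most $\xi$ by \eqref{eq:slack}. Also $K\xi_0\le L^{-2}$, so $b\le d\log\rho(\xi)+d\log(C/L^6)$.

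\paragraph{The case $\xi\ge1$}
Since $(1+\eta)\xi_0\le2d$, we may assume $\xi\le2d$. Let $m=\min(d,\lceil4d/(L\xi)\rceil)$. Then
\[
d/m\le\xi\qquad\text{and}\qquad m\le5d/(L\xi).
\]
Let $P$ consist of the first $m$ rows of a shared, uniformly random orthogonal $d\times d$ matrix. Client $i$ computes $y_i=\|x_i\|Px_i/\|Px_i\|\in\B_m$, with $y_i=0$ if $Px_i=0$. The parties run Algorithm~\ref{alg:hash} on the $y_i$, in dimension $m$ and with $K=L^{-2}$. This gives an estimate $\hat y$ of $\bar y=\frac1n\sum_iy_i$. The server returns $P^\top\hat y/\theta$, where $\theta=\E\|Pe_1\|$.

For each $P$, neighbors are mapped to neighbors, so the scheme is $\frac12\eps^2$-CDP. In dimension $m$ the benchmark is $\xi_0'=m\xi_0/d\le5/L$. By Lemma~\ref{lem:hash} the cost is at most $m\log(C/L^7)$, which has the required order.

The vector $\E[P^\top y_i]$ is invariant under all orthogonal maps fixing $x_i$, so it is a multiple of $x_i$. Its inner product with $x_i$ is $\|x_i\|\,\E\|Px_i\|=\theta\|x_i\|^2$. Hence $\E[P^\top y_i]=\theta x_i$. Since $\E[\hat y\mid P]=\bar y$, the scheme is unbiased, and its error is
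\begin{equation}\label{eq:split}
\E\|P^\top\bar y/\theta-\mu\|^2+\theta^{-2}\,\E\|\hat y-\bar y\|^2 .
\end{equation}

If $m=d$, then $\theta=1$ and the first term vanishes. If $m<d$, then $m\ge4d/(L\xi)\ge2/L$. We have $\E\|Pe_1\|^2=m/d$ and $\E\|Pe_1\|^4=m(m+2)/(d(d+2))$, so H\"older's inequality gives
\[
\theta^2\ge\frac{(\E\|Pe_1\|^2)^3}{\E\|Pe_1\|^4}\ge\frac md\cdot\frac m{m+2}\ge e^{-L}\frac md .
\]
The first term of \eqref{eq:split} is a variance, so it is at most $\theta^{-2}\le e^LL\xi/4\le L\xi/2$. In both cases \eqref{eq:split} is at most
\[
\frac{L\xi}2+e^L\frac dm\big(e^{8L}\xi_0'+10L^2\big)\le e^{9L}\xi_0+\frac{L\xi}2+20L^2\xi\le\xi,
\]
where the last step uses \eqref{eq:slack}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}

Write $\nu=n\xi$, $J=\lfloor\log n\rfloor$ and $\log_+t=\max(\log t,0)$. Entropies are in bits, and $H_2$ is the binary entropy function.

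\paragraph{The input distribution}
Let $S_0$ be uniform on $[-1,1]^d$, and let $\sigma_1,\dots,\sigma_J$ be uniform on $\{-1,1\}^d$. These vectors are independent of each other and of $W$. Set $X_1=S_0/\sqrt d$, and set $X_i=\sigma_j/\sqrt d$ for $2^{j-1}<i\le2^j$. For $0\le j\le J$, put
\[
S_j=\sqrt d\sum_{i\le2^j}X_i,\qquad T_j=\sum_{i\le2^j}f_i(X_i)\in\mathcal Z .
\]
For $j\ge1$ we have $S_j=S_{j-1}+2^{j-1}\sigma_j$. By induction, $S_j$ is uniform on $[-2^j,2^j]^d$, and $\sigma_j$ is almost surely its vector of signs. Lemma~\ref{lem:cohort} provides a function $\hat S_j$ of $(W,T_j)$ with
\begin{equation}\label{eq:Sj}
\E\|\hat S_j-S_j\|^2\le2^{j+1}\nu d .
\end{equation}

\paragraph{Decomposing the entropy}
The difference $T_j-T_{j-1}$ is a function of $(W,\sigma_j)$, and $\sigma_j$ is independent of $(W,T_{j-1})$. Translation in $\mathcal Z$ is a bijection, so
\[
H(T_j\mid W,\sigma_j)=H(T_{j-1}\mid W,\sigma_j)=H(T_{j-1}\mid W).
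\]
Telescoping gives
\begin{equation}\label{eq:chain}
b\ge H(T_J\mid W)=H(T_0\mid W)+\sum_{j=1}^JI(\sigma_j;T_j\mid W).
\end{equation}
Every term on the right is nonnegative.

\paragraph{Bounding the first term}
The differential entropy of $S_0$ is $d$ bits, and the Gaussian maximizes differential entropy for a given second moment. With \eqref{eq:Sj}, this gives
\[
H(T_0\mid W)\ge I(S_0;W,T_0)\ge I(S_0;\hat S_0)\ge d-\frac d2\log(4\pi e\nu).
\]
Since $4\pi e<64$ and $H(T_0\mid W)\ge0$, we obtain
\begin{equation}\label{eq:first}
H(T_0\mid W)\ge d\big(\tfrac12\log_+(1/\nu)-2\big).
\end{equation}

\paragraph{Bounding the increments}
Fix $j\ge1$ and choose a coordinate uniformly at random. Let $u$ and $\hat u$ be that coordinate of $S_j/2^j$ and $\hat S_j/2^j$. Let $\mathcal E$ be the event that their signs differ, counting zero as positive, and let $p_j=\Pr(\mathcal E)$. On $\mathcal E$ we have $|\hat u-u|\ge|u|$, and $|u|$ is uniform on $[0,1]$. Therefore \eqref{eq:Sj} gives
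\[
\frac{2\nu}{2^j}\ge\E(\hat u-u)^2\ge\E[u^2\mathbf1_{\mathcal E}]\ge\int_0^{p_j}t^2\,dt=\frac{p_j^3}3 .
\]
By Fano's inequality in each coordinate, concavity of $H_2$, and the bound $H_2(p)\le2\sqrt p$,
\[
I(\sigma_j;T_j\mid W)=d-H(\sigma_j\mid W,T_j)\ge d\big(1-H_2(p_j)\big)\ge d\Big(1-\Big(\frac{384\nu}{2^j}\Big)^{1/6}\Big).
\]
Let $j_0$ be the least positive integer with $2^{j_0}\ge384\nu$, so that $j_0\le\log_+\nu+10$. Keep only the terms with $j\ge j_0$, and use $\sum_{i\ge0}2^{-i/6}<10$. This yields
\begin{equation}\label{eq:rest}
\sum_{j=1}^JI(\sigma_j;T_j\mid W)\ge d(J+1-j_0-10)\ge d(\log n-\log_+\nu-20).
\end{equation}
If $J<j_0$, the first inequality holds because its right side is negative.

Finally, $\log n-\log_+\nu+\frac12\log_+(1/\nu)$ equals $\log(1/\xi)$ if $\nu\ge1$, and $\frac12\log(n/\xi)$ if $\nu\le1$. In both cases it is $\log\rho(\xi)$. Substituting \eqref{eq:first} and \eqref{eq:rest} into \eqref{eq:chain} proves \eqref{eq:lb}.

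\paragraph{Unbiased schemes}
Give every client the vector $\sigma/\sqrt d$, where $\sigma$ is uniform on $\{-1,1\}^d$, and let $V=\sqrt d\,\hat\mu$. Then $\E[V\mid\sigma]=\sigma$ and $\E\|V\|^2\le d(1+\xi)$. For each coordinate $l$, put $a_l=\E[\sigma(l)\mid V(l)]$. Since $\E[a_lV(l)]=1$, Cauchy--Schwarz gives $\E a_l^2\ge1/\E V(l)^2$. The coordinates of $\sigma$ are independent, and $1-H_2(\frac{1+a}2)\ge a^2/2$. Hence
\[
b\ge I(\sigma;R,Z)\ge\sum_lI(\sigma(l);V(l))\ge\frac12\sum_l\frac1{\E V(l)^2}\ge\frac{d^2}{2\,\E\|V\|^2}\ge\frac d{2(1+\xi)} .
\]
\hfill$\square$

\section{Proof of Lemmas}

\subsection{Proof of Lemma~\ref{lem:noise}}

Let $p_t$ be the mass function of $P_t$. For $t\notin\Z$, define the score $s_t(k)=\partial_t\ln p_t(k)$. Put $v=e^{6L}/\lambda$. We first prove that
\begin{equation}\label{eq:subg}
|s_t|\le L\qquad\text{and}\qquad\E_{P_t}e^{\theta s_t}\le e^{v\theta^2/2}\quad\text{for all real }\theta,
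\end{equation}
and then integrate this bound. The second step differentiates a norm with a moving exponent, as in \cite{gross}. A related use of Fisher information for interpolated mechanisms appears in \cite{imvu}.

\paragraph{Bounding the score}
By translation we may assume $t\in(0,1)$. Let $w(k)=p_0(k-1)/p_0(k)-1$. Then
\[
p_t=(1+tw)\,p_0,\qquad s_t=\frac w{1+tw}.
\]
Write $N=X+X'$ as in the definition of $\PL(\lambda,L)$. Consecutive probabilities of $X'$ have ratio between $1/(1+L)$ and $1+L$, and convolution preserves this property. Thus $-L/(1+L)\le w\le L$. It follows that $1+tw\ge1/(1+L)$ and $|s_t|\le L$.

The Poisson identity $\Pr(X=j-1)=(j/\lambda)\Pr(X=j)$ gives $w(N)=\E[X/\lambda-1\mid N]$. In particular, $\E w(N)=0$. Let $\psi(x)=e^x-1-x$. By Jensen's inequality,
\[
\E e^{\theta w(N)}\le\E e^{\theta(X/\lambda-1)}=e^{\lambda\psi(\theta/\lambda)}\qquad\text{for all real }\theta .
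\]
The function $\psi$ is nonnegative and convex with $\psi(0)=0$, so $a\psi(x/a)$ is nonincreasing in $a>0$. Using $\E_{P_t}s_t=\E_{P_0}w=0$, we get
\begin{align*}
\E_{P_t}e^{\theta s_t}&=1+\E_{P_0}\Big[(1+tw)\,\psi\Big(\frac{\theta w}{1+tw}\Big)\Big]\\
&\le1+\E_{P_0}\psi\big((1+L)\theta w\big)=\E_{P_0}e^{(1+L)\theta w}\le\exp\Big(\lambda\psi\Big(\frac{(1+L)\theta}\lambda\Big)\Big).
\end{align*}
If $|\theta|\le2L\lambda$, the bound $\psi(x)\le x^2e^{|x|}/2$ shows that the last exponent is at most $(1+L)^2e^{4L}\theta^2/(2\lambda)\le v\theta^2/2$. If $|\theta|>2L\lambda$, then $\theta s_t\le|\theta|L\le\theta^2/(2\lambda)$ pointwise. This proves \eqref{eq:subg}.

\paragraph{Integrating the score}
Let $\delta=t-t'$ and $f=\ln(p_t/p_{t'})$. By \eqref{eq:subg}, $|f|\le L|\delta|$. For $u\in[0,1]$, put $a=\alpha-u$, $z=t'+u\delta$ and
\[
\varphi(u)=\frac1a\ln\E_{P_z}e^{af}.
\]
Since $p_z$ is piecewise affine in $z$ and $f$ is bounded, $\varphi$ is continuous and piecewise continuously differentiable. We may assume $\delta\ne0$. Let $Q$ be the law proportional to $e^{af}p_z$, so that $\mathrm{KL}(Q\|P_z)=a\E_Qf-\ln\E_{P_z}e^{af}$. For $z\notin\Z$, differentiation gives
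\[
\varphi'(u)=\frac{\E_Q[a\delta s_z]-\mathrm{KL}(Q\|P_z)}{a^2}\le\frac{\ln\E_{P_z}e^{a\delta s_z}}{a^2}\le\frac{v\delta^2}2 .
\]
The first inequality is the Gibbs variational principle, and the second is \eqref{eq:subg}. With $D=D_\alpha(P_t\|P_{t'})$, we have $\varphi(1)=D$ and $\varphi(0)=\frac{\alpha-1}\alpha D$. Hence $D/\alpha\le v\delta^2/2$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:hash}}

Let $N=\sum_iN_i$, which has i.i.d.\ $\PL(\lambda,L)$ coordinates. Put $\Lambda=e^{3Kd/n}$.

\paragraph{Two moment bounds}
For real $t$, the variable $|\rd(t)|$ has the law of $\rd(|t|)$. With $k=\lfloor|t|\rfloor$, this gives $\E4^{|\rd(t)|}=4^k(1+3(|t|-k))\le e^{3|t|}$. Since $\gamma\|x_i\|_1\le Kd/n$,
\begin{equation}\label{eq:Ymom}
\E4^{\|Y_i\|_1}\le\Lambda .
\end{equation}
Next let $q=1/(1+L)$. From $e^{L/4}\le1+L/2$ we get $1-qe^{L/4}\ge(1-q)/2$. The Laplace and Poisson parts of one noise coordinate therefore satisfy
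\[
\E e^{L|X'|/4}=\frac{1-q}{1+q}\cdot\frac{1+qe^{L/4}}{1-qe^{L/4}}\le4,\qquad\E e^{LX/4}\le e^\lambda .
\]
Consequently,
\begin{equation}\label{eq:Nmom}
\E e^{L\|N\|_1/4}\le(4e^\lambda)^d .
\end{equation}

\paragraph{The hash and the cost}
Let $M$ be the number of $t\in\Z^d$ with $\|t\|_1\le2r$. As $r\ge d$,
\[
2r<M\le2^d\binom{2r+d}d\le(6er/d)^d .
\]
Choose a prime $p'\in[M,2M]$. Each nonzero $t$ with $\|t\|_1\le2r$ is nonzero modulo $p'$, so a uniformly random linear form over $\Z_{p'}$ vanishes on it with probability $1/p'$. By a union bound, some form vanishes on none of these $M-1$ points. That form is injective on the ball of radius $r$. Hence $h$ exists and $p\le2M$. By \eqref{eq:params}, $r\le Cd(K+\lambda)/L^2$ and $\lambda\le CK^2\xi_0$. This gives the stated bound on $b=\log(3p)$.

\paragraph{The ternary symbols are well defined}
For $y\in\Z^d$, the number $4^{-\|y\|_1}\zeta^{(y^+,y^-)}$ is $1$ if $y=0$ and has modulus at most $\frac12$ otherwise. So it lies in $\Delta$. Now $F_{x_i}(\zeta)/\Lambda$ is a combination of these numbers with weights $\Pr(Y_i=y)4^{\|y\|_1}/\Lambda$. The weights sum to at most one by \eqref{eq:Ymom}. Since $\Delta$ is convex and contains $0$, both $F_{x_i}(\zeta)/\Lambda$ and $\kappa^{1/n}F_{x_i}(\zeta)/\Lambda$ lie in $\Delta$. Given $\zeta$, we thus have
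\begin{equation}\label{eq:Phi}
Q\sim\Tri(\Phi),\qquad\Phi=\kappa\prod_i\frac{F_{x_i}(\zeta)}\Lambda=\kappa e^{-3Kd}\prod_iF_{x_i}(\zeta).
\end{equation}

\paragraph{Privacy analysis}
Fix $\zeta$, so that $T$ and $Q$ are independent, and replace $x_i$ by zero. The vector $T$ is $Y_i+N$ plus an independent vector whose law does not change. By Lemma~\ref{lem:noise} in each coordinate, the divergence between the two laws of $T$, in either order, is at most
\[
\frac{\alpha e^{6L}\gamma^2\|x_i\|^2}{2\lambda}\le e^{-L}\,\frac{\alpha\eps^2}2 .
\]
For $Q$, note that $F_0=1$ and that $2^k+1\le4^k-1$ for $k\ge1$. Hence
\[
|F_{x_i}(\zeta)-1|\le\E\big[4^{\|Y_i\|_1}-1\big]\le\Lambda-1 .
\]
So $\Phi$ changes by at most $\kappa(1-1/\Lambda)\le3\kappa Kd/n$. Since $|\Phi|\le\kappa\le\frac14$, every probability in \eqref{eq:tri} is at least $\frac16$. Its logarithm therefore changes by at most
\[
6\cdot\frac23\cdot\frac{3\kappa Kd}n=12\kappa K\sqrt{d\xi_0}\,\eps\le12\kappa\sqrt{d\lambda}\,\eps\le\frac{L\eps}2 .
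\]
By \eqref{eq:pure}, the divergence for $(T,Q)$ is at most $(e^{-L}+L^2/4)\alpha\eps^2/2\le\alpha\eps^2/2$. The aggregate $(h(T),Q)$ is a function of $(T,Q)$, so the same bound holds for it.

\paragraph{Bounding the decoding error and its correction}
Let $s=L/8$. If $\|t\|_1\le r$ then $g(t)=0$, and otherwise $\|g(t)\|\le2\|t\|_1$. Using $\|t\|_1\le s^{-1}e^{s\|t\|_1/2}$, we obtain for all $t$
\[
\|g(t)\|\le Ae^{s\|t\|_1},\qquad A:=\frac2se^{-sr/2}\le\frac\kappa2\big(64e^{\lambda+3K}\big)^{-d}.
\]
The bound on $A$ follows from the choice of $r$. By \eqref{eq:Ymom}, \eqref{eq:Nmom} and independence,
\begin{equation}\label{eq:gT}
\E\|g(T)\|^2\le A^2e^{3Kd}(4e^\lambda)^d\le\tfrac14 .
\end{equation}
Since $e^s\le\frac32$, we also have $\|\E g(a-a'+N)\|\le A(4e^\lambda)^d(\frac32)^{\|a\|_1+\|a'\|_1}$. The series for $\Gamma$ thus converges absolutely and uniformly, with
\[
\|\Gamma(\zeta)\|\le A(4e^\lambda)^d\Big(\sum_{k\ge0}(3/4)^k\Big)^{2d}=A(64e^\lambda)^d .
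\]
It follows that
\begin{equation}\label{eq:beta}
\|\hat\beta\|\le\kappa^{-1}e^{3Kd}A(64e^\lambda)^d\le\tfrac12 .
\end{equation}

\paragraph{Unbiasedness}
Let $\chi(a,a')=\Pr(\sum_iY_i^+=a,\ \sum_iY_i^-=a')$, which has finite support. By independence, $\prod_iF_{x_i}(\zeta)=\sum_{a,a'}\chi(a,a')\zeta^{(a,a')}$. Every nonconstant Laurent monomial in $\zeta$ has mean zero. Hence, by \eqref{eq:Phi},
\[
\E\hat\beta=\Re\,\E_\zeta\Big[\Gamma(\zeta)\prod_iF_{x_i}(\zeta)\Big]=\sum_{a,a'}\chi(a,a')\,\E g(a-a'+N)=\E g(T).
\]
The estimator $\tilde\mu=(T-\lambda\mathbf1)/(n\gamma)$ has mean $\mu$, and
\[
\hat\mu=\tilde\mu+\frac{\hat\beta-g(T)}{n\gamma}.
\]
So $\E\hat\mu=\mu$.

\paragraph{Accuracy analysis}
The total rounding variance is at most $\sum_i\min(d,\gamma\|x_i\|_1)\le d\min(n,K)$. Since $(n\gamma)^2=K^2d$,
\[
\E\|\tilde\mu-\mu\|^2\le\frac{\lambda+4/L^2+\min(n,K)}{K^2}=e^{7L}\xi_0+\frac4{L^2K^2}+\min\Big(\frac1K,\frac n{K^2}\Big).
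\]
By \eqref{eq:gT} and \eqref{eq:beta}, $\E\|\hat\mu-\tilde\mu\|^2\le1/K^2$. The stated MSE follows from $L\le\frac12$ and the inequality $\|u+u'\|^2\le(1+L)\|u\|^2+(1+1/L)\|u'\|^2$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:cohort}}

Let $q=\lfloor n/k\rfloor\ge n/(2k)$. Fill $q$ consecutive blocks of $k$ clients with independent copies $X^{(1)},\dots,X^{(q)}$ of the given tuple, all independent of $W$, where $X^{(1)}$ is the tuple itself. Give zero to the remaining clients. Put
\[
\hat\mu=\hat\mu\Big(R,\sum_{i\le n}f_i(X_i)\Big),\qquad V=n\hat\mu-\sum_{i\le n}X_i .
\]
Conditionally on $\pi$ and the inputs, this is the original scheme run on a permuted dataset with the same mean. Therefore $\E\|V\|^2\le n^2\xi$.

Define $V_l=\E[V\mid W,X^{(l)}]-\E[V\mid W]$ for $l\in[q]$. Given $W$, these vectors are independent and centered, so they are orthogonal in $L^2$. Also $\E\langle V,V_l\rangle=\E\|V_l\|^2$. Expanding $\E\|V-\sum_lV_l\|^2\ge0$ gives
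\[
\sum_{l=1}^q\E\|V_l\|^2\le n^2\xi .
\]
Now exchange blocks $1$ and $l$, both in the inputs and in the arguments of $\pi$. This preserves the joint law and leaves $V$ unchanged, because $\mathcal Z$ is abelian. It also preserves the $\sigma$-field generated by $W$. Hence all the $\E\|V_l\|^2$ are equal, and $\E\|V_1\|^2\le n^2\xi/q\le2kn\xi$.

It remains to identify $V_1$. Let $S=\sum_{i\le k}X_i$ and $T=\sum_{i\le k}f_i(X_i)$. Given $W$, the sum of the other clients' messages is independent of $X^{(1)}$. Thus $\E[\hat\mu\mid W,X^{(1)}]$ is a function of $(W,T)$, and so is
\[
\Psi(W,T):=n\,\E[\hat\mu\mid W,X^{(1)}]-(q-1)\E S-\E[V\mid W].
\]
By construction $\Psi(W,T)-S=V_1$, which proves the lemma.\hfill$\square$

\end{document}
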